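# The Almost Sure Critical Momentum of Mini-Batch Heavy Ball on Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic heavy ball method (SHB) deteriorates when its momentum $\beta$ is close to 1. Existing explanations concern second moments, which can be dominated by rare runs. We determine what happens to almost every run. Consider a strongly convex quadratic objective and i.i.d. mini-batches whose Hessians are bounded, positive semidefinite and not all equal. At every learning rate $\gamma$, once $\beta$ is close enough to 1, SHB diverges exponentially with probability one from almost every initialization. As $\gamma\to0$, the transition is sharp and occurs at $1-\beta=(\Lambda+o(1))\gamma$ for a constant $\Lambda>0$.

Our main result compares $\Lambda$ with the explicit constant $\rho$ that governs mean-square stability. If the Hessian spectrum is nonresonant, as it is for almost every least-squares dataset, then $\rho/2\le\Lambda\le\rho$ in every dimension, and both constants are optimal. Without momentum, the ratio of the two stability thresholds is unbounded. We also give non-asymptotic thresholds for unit-norm features with bounded kurtosis. Finally, for smooth nonconvex losses and almost every pair of initial points, we show that SHB almost surely does not converge to a point of a manifold of interpolating minimizers at which the normal linearization expands all vectors on average.

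## 1 Introduction

Models are usually trained by minimizing an empirical risk $R_S(\mathbf w)=\frac1n\sum_{i=1}^nR_i(\mathbf w)$ over $\mathbf w\in\mathbb R^d$, using mini-batch gradients $\mathbf g^k$. Adding the momentum of Polyak [1964] to stochastic gradient descent (SGD) gives SHB:

$$\mathbf w^{k+1}=\mathbf w^k-\gamma\mathbf g^k+\beta(\mathbf w^k-\mathbf w^{k-1}),\qquad k\ge1.\tag{1}$$

Deng *et al.* [2024] observed that SHB becomes unstable as $\beta$ approaches 1. They analyzed quadratic objectives with gradient noise of constant covariance. For $1-\beta=\Theta(\gamma^\tau)$ with $1\le\tau\le2$, they obtained a mean squared error floor of order $\gamma^{2-\tau}$. In that model, SHB with a small learning rate never diverges for $\beta<1$.

A mini-batch, however, samples the curvature as well as the gradient. The second moment then blows up when $1-\beta$ falls below a multiple of $\gamma$ (see Section 1.3). This does not tell us what happens in a training run, because a second moment can blow up while almost every run converges. We ask how close to 1 the momentum can be before the runs themselves fail, and whether second moments can locate that point.

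### 1.1 Two Examples: Typical Runs Versus Second Moments

In both examples $d=1$ and $g^k=A_kw^k$, with i.i.d. curvatures $A_k$.

**SGD.** Let $\beta=0$ and $L>1$. Let $A_k=L$ with probability $1/(2L)$, and $A_k=1$ otherwise. For every $\gamma\le1$,

$$\mathbb E\log|1-\gamma A_k|\le-\gamma\left(1-\tfrac1{2L}\right)+\tfrac\gamma2<0,$$

so almost every run converges. The second moment diverges once $\gamma>2\mathbb EA_k/\mathbb EA_k^2$, and this number is below $6/L$. The two thresholds can therefore differ by any factor.

**SHB.** Let $A_k$ be uniform on $\{1/2,3/2\}$ and let $\gamma$ be small. The classical formulas for a randomly driven oscillator, which Theorems 1 and 2 recover, give three regimes to leading order.

- If $1-\beta>\gamma/8$, SHB converges in mean square.
- If $\gamma/16<1-\beta<\gamma/8$, almost every run converges but the second moment diverges.
- If $1-\beta<\gamma/16$, almost every run diverges.

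Here the thresholds differ by a factor of two. In higher dimensions the batch Hessians do not commute, and the almost sure threshold is determined by a Lyapunov exponent for which no general closed form is known. We prove that, for nonresonant spectra and small learning rates, the factor two is still the worst case.

### 1.2 Contributions

The first four results concern strongly convex quadratics with i.i.d. batches whose Hessians are bounded, positive semidefinite and not all equal. Divergence is from almost every initialization.

- As $\gamma\to0$, SHB has a sharp almost sure threshold $1-\beta=(\Lambda+o(1))\gamma$ with $\Lambda>0$. In particular, it diverges in the regime $\tau>1$ (Section 3.1).
- For nonresonant spectra, $\rho/2\le\Lambda\le\rho$, where the mean-square constant $\rho$ is the top eigenvalue of an explicit $d\times d$ matrix. Both bounds are optimal and independent of the dimension and condition number (Section 3.2).
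- At every constant learning rate, SHB diverges for $\beta$ close enough to 1, and for every momentum schedule tending to 1 (Section 3.3).
- For unit-norm features with bounded kurtosis, we give explicit conditions for stability and for divergence. They nearly coincide when the effective dimension is large and the learning rate is small (Section 3.4).
- For smooth nonconvex losses and almost every initial pair, the same instability prevents convergence to points of a manifold of interpolating minimizers (Section 4).

### 1.3 Related Work

Mean-square linear stability is a standard tool for deciding which minima SGD can reach [Wu *et al.*, 2018; Mulayoff and Michaeli, 2024]. For momentum, limits on acceleration and stability conditions have been derived from second moments or high-dimensional risk dynamics [Kidambi *et al.*, 2018; Lee *et al.*, 2022; Andreyev *et al.*, 2026; Morwani *et al.*, 2026; Wang *et al.*, 2026]. The scaling $1-\beta\propto\gamma$ of the mean-square threshold is known from this literature. Assran and Rabbat [2020] showed that Nesterov's method can diverge on finite sums. Gürbüzbalaban *et al.* [2021] studied SGD through random matrix products. Chemnitz and Engel [2025] showed that a Lyapunov exponent governs the stability of interpolating minima under SGD, and Section 4 is a momentum counterpart of their instability result.

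At $\beta=1$, the error recursion of SHB is the transfer-matrix recursion of a random Schrödinger operator on a strip [Bougerol and Lacroix, 1985]. The one-dimensional weak-noise formula behind the factor two is classical [Arnold *et al.*, 1986; Pastur and Figotin, 1992; Sadel and Schulz-Baldes, 2007]. Weak-noise expansions and diffusion limits in higher dimensions were developed by Schulz-Baldes [2004], Sadel and Schulz-Baldes [2010], and Valkó and Virág [2014]. Ariaratnam and Xie [1992] treated two coupled oscillators by stochastic averaging.

We borrow rotating coordinates and averaging from these works, positivity of Lyapunov exponents from Furstenberg [1963], and the use of negative moments from Baxendale and Stroock [1988]. Theorems 1 and 3 adapt these methods to SHB. We know of no earlier dimension-free comparison like Theorem 2 in either literature.

## 2 Preliminaries

### 2.1 Notation

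Throughout, $\delta=1-\beta$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. Expectation given the first $k-1$ batches is $\mathbb E_k$. We identify $\mathbf z=\mathbf q+i\mathbf p\in\mathbb C^d$ with $(\mathbf q,\mathbf p)\in\mathbb R^{2d}$, and $D$, $D^2$ are real derivatives. Positive constants $c,C$ may change from line to line.

### 2.2 Assumptions

**Assumption 1.** *The stochastic gradient is $\mathbf g^k=\mathbf A_k(\mathbf w^k-\mathbf w^*)+\mathbf e^k$. The pairs $(\mathbf A_k,\mathbf e^k)$ are i.i.d. and bounded, with $\mathbf 0\preceq\mathbf A_k\preceq L\mathbf I$, $\mathbf A:=\mathbb E\mathbf A_k\succ\mathbf 0$ and $\mathbb E\mathbf e^k=\mathbf 0$.*

For least squares with features $\mathbf x_i$, the matrix $\mathbf A_k$ is the batch average of $\mathbf x_i\mathbf x_i^\top$. If the features do not span $\mathbb R^d$, we restrict to their span. Interpolation means $\mathbf e^k=\mathbf 0$, and is not assumed.

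**Assumption 2.** *The fluctuation $\mathbf W_k:=\mathbf A_k-\mathbf A$ is not almost surely zero.*

Under Assumption 1, the noise covariance is independent of $\mathbf w$ exactly when $\mathbf W_k=\mathbf 0$. Assumption 2 thus covers the quadratic problems that the noise model of Deng *et al.* [2024] leaves out.

The last assumption is needed only for Theorem 2. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\mathbf A$, and put $\omega_j=\sqrt{\lambda_j}$.

**Assumption 3** (nonresonance). *$\sum_jm_j\omega_j\ne0$ for every integer vector $\mathbf m$ with $1\le\sum_j|m_j|\le4$.*

This excludes finitely many hyperplanes. It holds with probability one when the features of a dataset are drawn from a joint density.

## 3 Heavy Ball Diverges Almost Surely When $\beta$ Is Close to 1

Assumption 1 is in force throughout this section.

**Main Techniques.** Put $\mathbf r^k=\mathbf w^k-\mathbf w^*$ and $\mathbf y^k=(\mathbf r^k,\mathbf r^{k-1})$. Then

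$$\mathbf y^{k+1}=\mathcal T_k\mathbf y^k-\gamma(\mathbf e^k,\mathbf 0),\qquad \mathcal T_k=\begin{bmatrix}(1+\beta)\mathbf I-\gamma\mathbf A_k&-\beta\mathbf I\\ \mathbf I&\mathbf 0\end{bmatrix}.$$

The almost sure and mean-square growth rates are

$$\chi=\lim_{k\to\infty}\frac1k\log\|\mathcal T_k\cdots\mathcal T_1\|^2,\qquad \chi_2=\lim_{k\to\infty}\frac1k\log\mathbb E\|\mathcal T_k\cdots\mathcal T_1\|^2.$$

The first limit exists almost surely and is deterministic [Furstenberg and Kesten, 1960], and $\chi\le\chi_2$. We use the following terms.

- SHB is **stable** if $\chi<0$. The iterates then converge in law [Brandt, 1986]. Under interpolation they converge to $\mathbf w^*$ exponentially fast, almost surely.
- SHB **explodes** if there is $c>0$ such that, for Lebesgue-almost every $\mathbf w^0=\mathbf w^1$, almost surely $\|\mathbf y^k\|\ge e^{ck}$ for all large $k$.
- Let $E\ne\{\mathbf 0\}$ be a subspace invariant under all values of $\mathbf A_k$. SHB is **expanding** on $E$ if, for some $N$, we have $\mathbb E\log\|\mathcal T_N\cdots\mathcal T_1\mathbf y\|\ge1$ for every unit vector $\mathbf y\in E\times E$.

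A **block** is a minimal nonzero subspace invariant under all values of $\mathbf A_k$. By symmetry, $\mathbb R^d$ is an orthogonal sum of blocks. Both $\chi$ and $\chi_2$ are the maxima of their values on these blocks. A block is **noisy** if $\mathbf W_k$ does not vanish on it almost surely.

**Lemma 1.** *Let $0<\beta\le1$ and suppose that SHB is expanding on $E$. Then SHB explodes. Moreover, there are $\alpha\in(0,1]$, $\theta_0<1$ and $\eta>0$ with the following property. Let $(\mathbf y^j)$ be any sequence in $E\times E$ with $\mathbf y^j$ determined by the first $j-1$ batches, and let $\mathbf y^k\neq\mathbf 0$. If $\mathcal E$ is the event that*

$$\|\mathbf y^{j+1}-\mathcal T_j\mathbf y^j\|\le\eta\|\mathbf y^j\|\tag{2}$$

*for $k\le j<k+N$, then*

$$\mathbb E_k\big[\|\mathbf y^{k+N}\|^{-\alpha}\mathbf 1_{\mathcal E}\big]\le\theta_0\|\mathbf y^k\|^{-\alpha}.\tag{3}$$

The next lemma writes one step as a damping, a random kick and a rotation.

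**Lemma 2.** *Let $0<\beta\le1$ and $\gamma\|\mathbf A\|<2(1+\beta)$. Define the symmetric matrix $\boldsymbol\Theta$, with spectrum in $(0,\pi)$, by $\cos\boldsymbol\Theta=\mathbf I-\gamma\mathbf A/(1+\beta)$, and put $\mathbf S=\sin\boldsymbol\Theta$. For a solution of $\mathbf y^{k+1}=\mathcal T_k\mathbf y^k$, set*

$$\mathbf u^k=(\cos\boldsymbol\Theta)\mathbf r^k-\beta\mathbf r^{k-1},\qquad\mathbf q^k=\mathbf S^{1/2}\mathbf r^k,\qquad\mathbf p^k=\mathbf S^{-1/2}\mathbf u^k.$$

*Then $\mathbf z^k=\mathbf q^k+i\mathbf p^k$ satisfies*

$$\mathbf z^{k+1}=e^{-i\boldsymbol\Theta}\big(\mathbf z^k-\delta\mathbf q^k-i\gamma\mathbf S^{-1/2}\mathbf W_k\mathbf S^{-1/2}\mathbf q^k\big).\tag{4}$$

When $\delta=\mathcal O(\gamma)$, a full rotation takes order $\gamma^{-1/2}$ steps, whereas the damping and the kicks act over order $\gamma^{-1}$ steps. We can therefore average over the rotation. Put

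$$\boldsymbol\Omega=\mathbf A^{1/2},\qquad\mathbf U_t=e^{-it\boldsymbol\Omega},\qquad\mathbf M=\mathbf A^{-1/4}\mathbf W_1\mathbf A^{-1/4},$$

$$\mathcal GF(\mathbf z)=\tfrac12\mathbb E\,D^2F(\mathbf z)[i\mathbf M\mathbf q,i\mathbf M\mathbf q],\qquad\langle f\rangle(\mathbf z)=\lim_{T\to\infty}\frac1T\int_0^Tf(\mathbf U_t\mathbf z)\,dt.$$

A function $F$ is *invariant* if $F\circ\mathbf U_t=F$ for all $t$. It is *logarithmic* if it is smooth on $\mathbb C^d\setminus\{\mathbf 0\}$, invariant, and satisfies $F(s\mathbf z)=F(\mathbf z)+2\log s$ for $s>0$.

**Lemma 3.** *Restrict to one block. The following hold for all small $\gamma$, uniformly in $0\le\delta\le L\gamma$, with constants depending on the data and on $F$ or $V$.*

*(i) If $F$ is logarithmic and $a_-\le\langle\mathcal GF\rangle\le a_+$, then*

$$-\delta+a_-\gamma-C\gamma^{3/2}\le\chi\le-\delta+a_+\gamma+C\gamma^{3/2}.$$

*If the lower bound is positive, SHB is expanding on the block.*

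*(ii) If $V$ is an invariant positive definite quadratic form with $\langle\mathcal GV\rangle=aV$, then $\chi_2=-\delta+a\gamma+\mathcal O(\gamma^{3/2})$.*

**Lemma 4.** *For every noisy block $E$ there is $\Lambda_E>0$ such that, for every $\varepsilon>0$, some logarithmic $F$ on that block satisfies $|\langle\mathcal GF\rangle-\Lambda_E|\le\varepsilon$ everywhere.*

All proofs are in the Appendix.

### 3.1 Why There Is a Critical Momentum

Let $\Lambda$ be the largest $\Lambda_E$ over the noisy blocks.

**Theorem 1.** *Under Assumptions 1 and 2, $\Lambda>0$ and*

$$\chi=-(1-\beta)+\Lambda\gamma+o(\gamma)\qquad(\gamma\to0),$$

*uniformly in $0\le1-\beta\le L\gamma$. For every $\varepsilon>0$ there is $\gamma_0>0$ such that, for $\gamma\le\gamma_0$ and $\beta\in[0,1]$:*

- *if $1-\beta\ge(\Lambda+\varepsilon)\gamma$, SHB is stable;*
- *if $1-\beta\le(\Lambda-\varepsilon)\gamma$, SHB is expanding on some block, and explodes.*

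The damping lowers the logarithm of the squared error by about $1-\beta$ per step, and curvature sampling raises it by about $\Lambda\gamma$. For $1-\beta=\Theta(\gamma^\tau)$ with $\tau>1$, the error floor of the constant-covariance model is therefore replaced by exponential divergence.

For batches of size $b$ drawn with replacement, $\mathcal G$ is proportional to $1/b$, and so is $\Lambda$. A larger batch moves the critical momentum toward 1 but does not remove it.

### 3.2 Why Second Moments Are Wrong by at Most a Factor of Two

In the eigenbasis of $\mathbf A$, define the symmetric matrix $\boldsymbol\Gamma$ with nonnegative entries, and its top eigenvalue, by

$$\Gamma_{jl}=\frac{\mathbb E[(\mathbf W_1)_{jl}^2]}{2\sqrt{\lambda_j\lambda_l}},\qquad\rho=\lambda_{\max}(\boldsymbol\Gamma).$$

**Theorem 2.** *Under Assumptions 1–3, $\chi_2=-(1-\beta)+\rho\gamma+\mathcal O(\gamma^{3/2})$ uniformly in $0\le1-\beta\le L\gamma$, and*

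$$\boxed{\ \rho/2\le\Lambda\le\rho.\ }$$

*The lower bound is attained whenever all $\mathbf A_k$ commute with $\mathbf A$. For every $d\ge2$, there is a least-squares problem satisfying the assumptions with $\Lambda\ge\big(1-\frac2{d-1}\big)\rho$.*

Thus, as $\gamma\to0$, runs begin to fail when the effective learning rate $\gamma/(1-\beta)$ reaches a value between $1/\rho$ and $2/\rho$. Rare batches with large curvature cannot widen this interval, as they do for SGD in Section 1.1. The learning rate below which the asymptotics apply does depend on the data, including its distance from resonance.

The proof weights the energies of the eigenmodes by the Perron vector of $\boldsymbol\Gamma$. The symmetry of $\boldsymbol\Gamma$ then expresses the gap between mean growth and typical growth as a quadratic form in a stochastic matrix. That form never exceeds $1/2$.

For least squares with batches of size $b$ drawn with replacement, Theorem 2 gives, under the same assumptions,

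$$\frac{\mathrm{Tr}(\mathbf A)-\|\mathbf A\|}{4b}\le\Lambda\le\frac{\max_i\|\mathbf x_i\|^2}{2b}.\tag{5}$$

### 3.3 Why No Constant Learning Rate Is Safe

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(i) For every $\gamma_{\max}>0$ there is $c>0$ such that SHB is expanding on some block, and explodes, whenever $0<\gamma\le\gamma_{\max}$ and $0\le1-\beta\le c\gamma$.*

*(ii) For every $\gamma>0$, SHB explodes under every deterministic schedule $\beta_k\in(0,1]$ with $\beta_k\to1$.*

This theorem needs neither small noise nor nonresonance. Part (ii) covers, for example, $\beta_k=k/(k+3)$. At a constant learning rate, it supports lowering a large initial momentum, as in the descending warmup of Deng *et al.* [2024].

### 3.4 Why the Thresholds Merge for Well-Spread Data

**Theorem 4.** *In Assumption 1, let $\mathbf A_k$ be the average of $b$ independent copies of $\mathbf x\mathbf x^\top$, where $\|\mathbf x\|=1$ and*

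$$\mathbb E(\mathbf x^\top\mathbf v)^4\le\kappa(\mathbf v^\top\mathbf A\mathbf v)^2\qquad\text{for all }\mathbf v.$$

*Put $\mu=\|\mathbf A\|$, and let $\gamma\mu\le1$ and $0<\beta<1$. Then $\chi\le\chi_2<0$ if*

$$1-\beta>\frac{\gamma}{b(2-\gamma\mu)},$$

*and SHB is expanding on $\mathbb R^d$, and explodes, if*

$$1-\beta<\frac\gamma{2b}\left(1-17\kappa\mu-100\kappa\frac\gamma b\right).\tag{6}$$

These conditions involve neither spectral gaps nor the smallest eigenvalue. For features uniform on the sphere, $\mu=1/d$ and $\kappa\le3$. Both thresholds are then $\frac\gamma{2b}(1+o(1))$ when $d\to\infty$ and $\gamma=o(\min\{b,d\})$. The kurtosis condition is suited to streaming data, since a dataset of $n$ points has $\kappa\ge d^2/n$.

## 4 Nonconvex Losses

Now let $R_1,\dots,R_n$ be $C^\infty$. Let $\mathbf g^k$ be the gradient of a batch loss, with batches drawn i.i.d. from a finite family. Let $\mathcal M$ be a smooth embedded submanifold of positive codimension whose points minimize every $R_i$. This is the usual model of an overparameterized network that interpolates its data.

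For $\mathbf w^*\in\mathcal M$, let $\mathbf A_k(\mathbf w^*)$ be the batch Hessian restricted to the normal space of $\mathcal M$. Call $\mathbf w^*$ **repelling** if the matrices $\mathcal T_k$ built from $\mathbf A_k(\mathbf w^*)$ are expanding on the whole normal space.

**Theorem 5.** *Fix $\gamma>0$ and $0<\beta<1$. For Lebesgue-almost every pair $(\mathbf w^0,\mathbf w^1)\in\mathbb R^{2d}$, the probability that SHB converges to a repelling point of $\mathcal M$ is zero.*

Suppose that the normal Hessians at $\mathbf w^*$ satisfy Assumptions 1 and 2 and form a single block. By Theorem 3, $\mathbf w^*$ is repelling for $\beta$ close enough to 1. If Assumption 3 also holds, Theorems 1 and 2 show that it is repelling whenever

$$1-\beta\le\left(\tfrac12-\varepsilon\right)\rho(\mathbf w^*)\,\gamma\qquad\text{and}\qquad\gamma\le\gamma_0(\mathbf w^*,\varepsilon).$$

For such minimizers, failing the mean-square test by more than a factor of two rules out convergence of the nonlinear algorithm. Theorem 5 concerns generic initial pairs, and does not cover the null set $\mathbf w^0=\mathbf w^1$.

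## 5 Concluding Remarks

On quadratics with sampled curvature, momentum close to 1 makes almost every run diverge. At small learning rates the transition is sharp, and for nonresonant spectra a $d\times d$ eigenvalue problem locates it within an optimal factor of two.

Three questions remain open. 1) Does $\Lambda$ stay within a dimension-free factor of the mean-square constant for resonant spectra? We prove that $\Lambda$ exists and is positive in that case, but not such a comparison. 2) What replaces Theorem 2 for Nesterov's method, whose damping differs between eigenmodes? 3) Is there a similar threshold for Adam?

## Appendix: Proofs

We use two classical facts. Let $\mathbf G_1,\mathbf G_2,\dots$ be i.i.d. invertible real matrices with $\mathbb E\log^+\|\mathbf G_1^{\pm1}\|<\infty$, and let $\lambda=\lim_N\frac1N\mathbb E\log\|\mathbf G_N\cdots\mathbf G_1\|$.

**Fact A** [Furstenberg and Kifer, 1983; Benoist and Quint, 2016, Chapter 4]. *If no proper nonzero subspace is almost surely invariant under $\mathbf G_1$, then $\frac1N\mathbb E\log\|\mathbf G_N\cdots\mathbf G_1\mathbf y\|\to\lambda$ uniformly over unit vectors $\mathbf y$.*

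**Fact B** [Furstenberg, 1963; Ledrappier, 1986]. *If $\det\mathbf G_1=1$ and no probability measure on projective space is invariant under every matrix in the support of $\mathbf G_1$, then $\lambda>0$.*

### A.1 Proofs of Lemmas 1 and 2

*Lemma 1.* The matrices $\mathcal T_k^{\pm1}$ are bounded. Hence $X=\log\|\mathcal T_N\cdots\mathcal T_1\mathbf y\|$ is bounded, uniformly over unit $\mathbf y\in E\times E$. For small $\alpha$,

$$\mathbb Ee^{-\alpha X}\le1-\alpha+C\alpha^2\le1-\alpha/2.$$

On $\mathcal E$ we have $\|\mathbf y^{k+N}\|\ge(1-C\eta)\|\mathcal T_{k+N-1}\cdots\mathcal T_k\mathbf y^k\|$. Taking $\eta$ small gives (3).

Fix a unit vector $\mathbf v\in E$, and put $\mathbf Y^k=\mathcal T_{k-1}\cdots\mathcal T_1(\mathbf v,\mathbf v)$. By (3), $\mathbb E\|\mathbf Y^k\|^{-\alpha}$ decays exponentially. Markov's inequality and the Borel–Cantelli lemma give $c>0$ such that, almost surely, $\|\mathbf Y^k\|\ge e^{2ck}$ for large $k$.

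With the batches fixed, the run from $\mathbf w^0=\mathbf w^1=\mathbf w+t\mathbf v$ satisfies $\mathbf y^k(t)=\mathbf y^k(0)+t\mathbf Y^k$. For large $k$, the set of $t$ with $\|\mathbf y^k(t)\|\le e^{ck}$ has length at most $2e^{-ck}$. Almost every $t$ lies in only finitely many of these sets. Fubini's theorem shows that SHB explodes. ∎

*Lemma 2.* Put $\mathbf u'=\mathbf u^k-\gamma\mathbf W_k\mathbf r^k$. The recursion gives

$$\mathbf r^{k+1}=\mathbf u'+\beta(\cos\boldsymbol\Theta)\mathbf r^k,\qquad\mathbf u^{k+1}=(\cos\boldsymbol\Theta)\mathbf u'-\beta\mathbf S^2\mathbf r^k.$$

Multiplying these by $\mathbf S^{1/2}$ and $\mathbf S^{-1/2}$ respectively yields $\mathbf z^{k+1}=e^{-i\boldsymbol\Theta}(\beta\mathbf q^k+i\mathbf S^{-1/2}\mathbf u')$, which is (4). ∎

### A.2 Proof of Lemma 3

Since $\delta\le L\gamma$, we have

$$\boldsymbol\Theta=\sqrt\gamma\,\boldsymbol\Omega+\mathcal O(\gamma^{3/2}),\qquad\gamma\mathbf S^{-1/2}\mathbf W_1\mathbf S^{-1/2}=\sqrt\gamma\,\mathbf M+\mathcal O(\gamma^{3/2}).$$

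Let $F$ be logarithmic, and put $\mathcal DF(\mathbf z)=DF(\mathbf z)[\mathbf q]$. The kick in (4) has mean zero and $F$ is invariant. Taylor's formula therefore gives

$$\mathbb E_kF(\mathbf z^{k+1})-F(\mathbf z^k)=(\gamma\mathcal GF-\delta\mathcal DF)(\mathbf z^k)+\mathcal O(\gamma^{3/2}).\tag{7}$$

The error is uniform in $\mathbf z^k\neq\mathbf 0$ by homogeneity.

Define the real-linear map $\mathbf B_t\mathbf z=\mathbf U_{-t}\,i\mathbf M\,\mathrm{Re}(\mathbf U_t\mathbf z)$. Invariance of $F$ implies

$$\mathcal GF(\mathbf U_t\mathbf z)=\tfrac12\mathbb E\,D^2F(\mathbf z)[\mathbf B_t\mathbf z,\mathbf B_t\mathbf z],\qquad\mathcal DF(\mathbf U_t\mathbf z)=\tfrac12DF(\mathbf z)[\mathbf z+e^{2it\boldsymbol\Omega}\bar{\mathbf z}].\tag{8}$$

In particular, $\langle\mathcal DF\rangle=\frac12DF(\mathbf z)[\mathbf z]=1$.

Let $f=\mathcal GF-(\delta/\gamma)\mathcal DF$. By (8), $f(\mathbf U_t\mathbf z)=\sum_\nu e^{i\nu t}f_\nu(\mathbf z)$, where $\nu$ ranges over a fixed finite set. The $f_\nu$ are smooth and homogeneous of degree zero, and $f_\nu\circ\mathbf U_t=e^{i\nu t}f_\nu$. The real function $H=\sum_{\nu\ne0}f_\nu/(i\nu)$ thus satisfies

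$$\frac d{dt}H(\mathbf U_t\mathbf z)\Big|_{t=0}=f(\mathbf z)-\langle f\rangle(\mathbf z).$$

On the unit sphere, $H$ and its derivatives are bounded uniformly in $\delta/\gamma\le L$. By (4),

$$\mathbb E_kH(\mathbf z^{k+1})-H(\mathbf z^k)=\sqrt\gamma\,(f-\langle f\rangle)(\mathbf z^k)+\mathcal O(\gamma).$$

Combining this with (7), the corrected function $\widetilde F=F-\sqrt\gamma H$ satisfies

$$\mathbb E_k\widetilde F(\mathbf z^{k+1})-\widetilde F(\mathbf z^k)=-\delta+\gamma\langle\mathcal GF\rangle(\mathbf z^k)+\mathcal O(\gamma^{3/2}).\tag{9}$$

For fixed $\gamma$, both the increments of $\widetilde F(\mathbf z^k)$ and the difference $\widetilde F(\mathbf z^k)-\log\|\mathbf y^k\|^2$ are bounded. By the martingale strong law, for every nonzero solution, all limit points of $\frac1k\log\|\mathbf y^k\|^2$ almost surely lie between the bounds in (i). Applying this to a basis bounds $\chi$. If the lower bound is positive, summing the expectation of (9) over enough steps proves expansion.

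For (ii), repeat the computation with $V$ in place of $F$. Now $H$ is homogeneous of degree two and $\langle\mathcal DV\rangle=V$. Thus $\widetilde V=V-\sqrt\gamma H$ equals $(1+\mathcal O(\sqrt\gamma))V$, and

$$\mathbb E_k\widetilde V(\mathbf z^{k+1})=\big(1-\delta+a\gamma+\mathcal O(\gamma^{3/2})\big)\widetilde V(\mathbf z^k).$$

Iterating proves (ii). ∎

### A.3 Proof of Lemma 4

Identify the block with $\mathbb R^d$.

**Step 1: the averaged flow.** The time average of $\mathbb E[\mathbf B_t\otimes\mathbf B_t]$ is a covariance tensor on real $2d\times2d$ matrices. Write it as a finite sum $\sum_a\mathbf C_a\otimes\mathbf C_a$.

Every value of $\mathbf B_0$ lies in the span of the $\mathbf C_a$. Indeed, suppose that a linear functional $\ell$ vanishes on all $\mathbf C_a$. Then the nonnegative trigonometric polynomial $\mathbb E\,\ell(\mathbf B_t)^2$ has time average zero, so it vanishes identically.

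Let $\boldsymbol\Phi_t$ be the solution matrix of the Itô equation

$$d\mathbf Z=-i\boldsymbol\Omega\mathbf Z\,dt+\sum_a\mathbf C_a\mathbf Z\,d\mathsf b_a,$$

where the $\mathsf b_a$ are independent Brownian motions. By (8), its generator equals $\langle\mathcal GF\rangle$ on invariant functions $F$. Since $\mathbf U_{-s}\mathbf B_t\mathbf U_s=\mathbf B_{t+s}$, the law of $\boldsymbol\Phi_t$ is unchanged under conjugation by $\mathbf U_s$.

**Step 2: irreducibility.** Suppose that a real subspace $\mathcal S$ is almost surely invariant under $\boldsymbol\Phi_t$ for almost every $t\in[0,2]$, and hence by continuity for every such $t$. Then $\mathcal S$ is invariant under the drift and under each $\mathbf C_a$, and so under each value of $\mathbf B_0$. In the coordinates $\mathbf r=\mathbf A^{-1/4}\mathbf q$ and $\mathbf u=\mathbf A^{1/4}\mathbf p$, the drift and $\mathbf B_0$ are

$$(\mathbf r,\mathbf u)\mapsto(\mathbf u,-\mathbf A\mathbf r),\qquad(\mathbf r,\mathbf u)\mapsto(\mathbf 0,\mathbf W\mathbf r),$$

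where $\mathbf W$ ranges over the support of $\mathbf W_1$.

It follows that $E'=\{\mathbf u:(\mathbf 0,\mathbf u)\in\mathcal S\}$ is invariant under $\mathbf A$ and all $\mathbf W$. If $E'=\mathbb R^d$, then $\mathcal S=\mathbb R^{2d}$. Otherwise $E'=\{\mathbf 0\}$. In that case the projection of $\mathcal S$ onto the first coordinate is $\mathbf A$-invariant and annihilated by every $\mathbf W$. The block is minimal and noisy, so this projection is zero, and $\mathcal S=\{\mathbf 0\}$.

**Step 3: construction of $F$.** Let $T_N$ be a sum of $N$ independent uniform variables on $[0,2]$, independent of the flow. Then $\boldsymbol\Phi_{T_N}$ is a product of $N$ i.i.d. matrices. By Step 2 and Fact A, $\frac1N\mathbb E\log\|\boldsymbol\Phi_{T_N}\mathbf z\|^2$ converges uniformly on the unit sphere to a constant, which we call $\Lambda_E$. Put

$$F(\mathbf z)=\frac1N\,\mathbb E\int_0^{T_N}\log\|\boldsymbol\Phi_t\mathbf z\|^2\,dt.$$

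This function is smooth, because $\boldsymbol\Phi_t^{\pm1}$ have moments of all orders on bounded time intervals. It is invariant by Step 1, and logarithmic because $\mathbb ET_N=N$. The backward Kolmogorov equation gives

$$\langle\mathcal GF\rangle(\mathbf z)=\frac1N\,\mathbb E\log\frac{\|\boldsymbol\Phi_{T_N}\mathbf z\|^2}{\|\mathbf z\|^2}.$$

For large $N$, this is uniformly within $\varepsilon$ of $\Lambda_E$.

**Step 4: positivity.** For $F_0=\log\|\mathbf z\|^2$,

$$\mathcal GF_0=\frac{\mathbb E\|\mathbf M\mathbf q\|^2}{\|\mathbf z\|^2}-\frac{2\,\mathbb E(\mathbf p^\top\mathbf M\mathbf q)^2}{\|\mathbf z\|^4}.$$

Since $\mathbf M$ is symmetric, $2\mathbf p^\top\mathbf M\mathbf q=\mathrm{Im}\,h$, where $h=\mathbf z^\top\mathbf M\mathbf z$. Along $\mathbf U_t$, the function $h$ has only negative frequencies, so $\langle h^2\rangle=0$. Therefore

$$\langle(\mathrm{Im}\,h)^2\rangle=\tfrac12\langle|h|^2\rangle\le\tfrac12\|\mathbf z\|^2\langle\|\mathbf M\mathbf z\|^2\rangle.$$

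For the same reason, $\langle\|\mathbf M\mathbf q\|^2\rangle=\frac12\langle\|\mathbf M\mathbf z\|^2\rangle$. Writing $\boldsymbol\Pi_\lambda$ for the spectral projections of $\mathbf A$, we obtain

$$\langle\mathcal GF_0\rangle(\mathbf z)\ge\frac{\sum_\lambda\mathbb E\|\mathbf M\boldsymbol\Pi_\lambda\mathbf z\|^2}{4\|\mathbf z\|^2}.$$

The right side can vanish only if every $\mathbf W$ annihilates a common real eigenvector of $\mathbf A$. This is impossible on a noisy block, so the right side has a positive minimum. Applying Lemma 3(i) with $\delta=0$ to both $F_0$ and $F$, and letting $\gamma\to0$ and then $\varepsilon\to0$, shows that $\Lambda_E$ is at least this minimum. ∎

### A.4 Proof of Theorem 1

On noisy blocks, apply Lemma 3(i) to the functions from Lemma 4. On the other blocks $\mathcal G=0$, and we use $F_0$. Taking the maximum over blocks proves every assertion in the range $\delta\le L\gamma$.

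For larger $\delta$, we use the standard estimate [Ghadimi *et al.*, 2015; Sebbouh *et al.*, 2021]

$$\gamma L<2\delta\quad\Longrightarrow\quad\chi_2<0.\tag{10}$$

To verify it, take a solution of the homogeneous recursion and put $\boldsymbol\psi^k=\mathbf r^k-\beta\mathbf r^{k-1}$ and $Y_k=\gamma(\mathbf r^k)^\top\mathbf A\mathbf r^k$. Then $\boldsymbol\psi^{k+1}=\boldsymbol\psi^k-\gamma\mathbf A_k\mathbf r^k$. Since $\mathbb E\mathbf A_k^2\preceq L\mathbf A$,

$$\mathbb E_k\|\boldsymbol\psi^{k+1}\|^2+\beta Y_k\le\|\boldsymbol\psi^k\|^2+\beta Y_{k-1}-(2\delta-\gamma L)Y_k.$$

Hence $\sum_k\mathbb EY_k<\infty$ for every solution, and $\mathbb E\|\mathcal T_k\cdots\mathcal T_1\|^2\to0$. This sequence is submultiplicative, so $\chi_2<0$.

Estimate (10) gives stability for $\delta>L\gamma$. It also gives $\Lambda\le L/2$, so the claimed explosion range lies inside $\delta\le L\gamma$. ∎

### A.5 Proof of Theorem 2

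Assumption 3 makes the spectrum of $\mathbf A$ simple. The blocks are therefore the coordinate subspaces given by the connected components of the graph of $\boldsymbol\Gamma$. Blocks that are not noisy contribute zero to both constants. It suffices to treat one noisy block.

By the Perron–Frobenius theorem, $\boldsymbol\Gamma\mathbf v=\rho\mathbf v$ for some $\mathbf v$ with positive entries. Define

$$I_j=\tfrac12|z_j|^2,\qquad V=\sum_jv_jI_j,\qquad\pi_j=\frac{v_jI_j}V,\qquad P_{lj}=\frac{\Gamma_{lj}v_j}{\rho v_l}.$$

Then $\boldsymbol\pi$ is a probability vector and $\mathbf P$ is a stochastic matrix. Also $\mathbb EM_{jl}^2=2\Gamma_{jl}$.

**Step 1: averaging.** By Assumption 3, the time average of a polynomial of degree at most four in $(\mathbf q,\mathbf p)$ equals its average over independent uniform phases of $z_1,\dots,z_d$. That distribution is unchanged when the sign of any one $p_j$ or $q_l$ is flipped. Hence $\langle q_lq_{l'}\rangle=0$ for $l\ne l'$, and $\langle p_jq_lp_{j'}q_{l'}\rangle=0$ unless $j=j'$ and $l=l'$. The remaining moments are

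$$\langle q_l^2\rangle=I_l,\qquad\langle p_j^2q_l^2\rangle=I_jI_l\quad(j\ne l),\qquad\langle p_j^2q_j^2\rangle=\tfrac12I_j^2.$$

Using the symmetry of $\boldsymbol\Gamma$,

$$\langle\mathcal GV\rangle=\tfrac12\sum_jv_j\big\langle\mathbb E(\mathbf M\mathbf q)_j^2\big\rangle=\sum_{j,l}v_j\Gamma_{jl}I_l=\rho V.$$

Lemma 3(ii) gives the formula for $\chi_2$. Next,

$$\mathcal G\log V=\frac{\mathcal GV}V-\frac1{2V^2}\,\mathbb E\Big(\sum_{j,l}v_jp_jM_{jl}q_l\Big)^2.$$

Since $v_j^2\Gamma_{jl}I_jI_l/V^2=\rho\,\pi_lP_{lj}\pi_j$, averaging yields

$$\langle\mathcal G\log V\rangle=\rho(1-Q),\qquad Q=\sum_l\pi_l\Big(\tfrac12P_{ll}\pi_l+\sum_{j\ne l}P_{lj}\pi_j\Big).\tag{11}$$

**Step 2: the bound $Q\le1/2$.** Relabel so that $s=\pi_1$ is the largest entry of $\boldsymbol\pi$. Each row of $\mathbf P$ sums to one. The bracket in (11) is therefore at most $\max\{s/2,1-s\}$ for $l=1$, and at most $s$ for $l\ne1$. Thus

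$$0\le Q\le s\max\{s/2,1-s\}+(1-s)s=\max\{s-s^2/2,\ 2s(1-s)\}\le\tfrac12.$$

Lemma 3(i) and Theorem 1 now give $\rho/2\le\Lambda\le\rho$.

**Step 3: optimality.** If all $\mathbf A_k$ commute with $\mathbf A$, every block is one-dimensional. Then $Q=1/2$ identically, and $\Lambda=\rho/2$.

For the other end, note that $Q\le\max_{l,j}P_{lj}$. Choose nonresonant $\lambda_j\in[1,2]$, and use batch size one with features $x_j=\pm\omega_j$ whose signs are independent and uniform. Then $\Gamma_{jj}=0$ and $\Gamma_{jl}=\omega_j\omega_l/2$ for $j\ne l$. The eigenvalue equation shows that $\omega_jv_j$ is proportional to $\lambda_j/(2\rho+\lambda_j)$. These numbers differ by a factor of at most two, so for $j\neq l$,

$$P_{lj}=\frac{\omega_jv_j}{\sum_{m\ne l}\omega_mv_m}\le\frac2{d-1}.$$

Hence $\Lambda\ge(1-\frac2{d-1})\rho$. ∎

*Proof of (5).* Testing $\boldsymbol\Gamma$ on the vector $(\omega_j)_j$ gives

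$$\rho\ge\frac{\mathbb E\|\mathbf W_1\|_F^2}{2\,\mathrm{Tr}(\mathbf A)}=\frac{\mathbb E\|\mathbf x\|^4-\mathrm{Tr}(\mathbf A^2)}{2b\,\mathrm{Tr}(\mathbf A)}\ge\frac{\mathrm{Tr}(\mathbf A)-\|\mathbf A\|}{2b}.$$

The upper bound follows from $\Lambda\le L/2$ at $b=1$ and the scaling $\Lambda\propto1/b$. ∎

### A.6 Proof of Theorem 3

Restrict to a noisy block and identify it with $\mathbb R^d$. Fix any $\gamma>0$, and first take $\beta=1$. For a matrix $\mathbf A'$, write

$$\mathcal T(\mathbf A')(\mathbf r,\mathbf r')=\big((2\mathbf I-\gamma\mathbf A')\mathbf r-\mathbf r',\ \mathbf r\big).$$

This map has determinant one, and $\mathcal T(\mathbf A')^{-1}(\mathbf r,\mathbf 0)=(\mathbf 0,-\mathbf r)$. Below, $\mathbf A'$ and $\mathbf A''$ range over the support of $\mathbf A_1$, and $\mathbf W$ over that of $\mathbf W_1$.

**No invariant subspace.** Let $\mathcal S$ be invariant under all $\mathcal T(\mathbf A')$. It is then invariant under their inverses and under their mean $\mathcal T(\mathbf A)$. Put $E'=\{\mathbf r:(\mathbf r,\mathbf 0)\in\mathcal S\}$.

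For $\mathbf r\in E'$, applying an inverse shows $(\mathbf 0,\mathbf r)\in\mathcal S$. Applying $\mathcal T(\mathbf A')$ to $(\mathbf r,\mathbf 0)$ then shows $\mathbf A'\mathbf r\in E'$. So either $E'=\mathbb R^d$ and $\mathcal S=\mathbb R^{2d}$, or $E'=\{\mathbf 0\}$.

In the second case, applying $\mathcal T(\mathbf A')-\mathcal T(\mathbf A)$ shows that $\mathbf W\mathbf r=\mathbf 0$ for all $(\mathbf r,\mathbf r')\in\mathcal S$. The map $\mathcal T(\mathbf A)+\mathcal T(\mathbf A)^{-1}$ acts as $2\mathbf I-\gamma\mathbf A$ on each coordinate. The projection of $\mathcal S$ onto the first coordinate is therefore $\mathbf A$-invariant and annihilated by every $\mathbf W$, so it is zero. Applying $\mathcal T(\mathbf A)$ once more gives $\mathcal S=\{\mathbf 0\}$.

**No invariant measure.** A probability measure on projective space that is invariant under all $\mathcal T(\mathbf A')$ is also invariant under

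$$\mathcal T(\mathbf A')^{-1}\mathcal T(\mathbf A''):\ (\mathbf r,\mathbf r')\mapsto\big(\mathbf r,\ \mathbf r'-\gamma(\mathbf A'-\mathbf A'')\mathbf r\big).$$

Choose $\mathbf A'\ne\mathbf A''$. If $(\mathbf A'-\mathbf A'')\mathbf r\ne\mathbf 0$, the iterates of the direction $(\mathbf r,\mathbf r')$ converge to a different direction, so it is not recurrent. By Poincaré recurrence, the measure is supported in the proper subspace $\{(\mathbf A'-\mathbf A'')\mathbf r=\mathbf 0\}$. The span of its support is then a proper nonzero invariant subspace, which we have excluded.

**Conclusion.** Facts A and B give an $N$ such that $\mathbb E\log\|\mathcal T_N\cdots\mathcal T_1\mathbf y\|\ge2$ for all unit $\mathbf y$. By continuity, SHB is expanding for all parameters in a neighborhood of $(\gamma,1)$. Compactness yields one $\delta_0>0$ such that it is expanding for all $\delta\le\delta_0$ and $\gamma\in[\gamma_0,\gamma_{\max}]$. Theorem 1 with $\varepsilon=\Lambda/2$ covers $\gamma\le\gamma_0$. This proves (i) with $c=\min\{\Lambda/2,\delta_0/\gamma_{\max}\}$.

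If $\beta_k\to1$, a nonzero solution of the homogeneous recursion stays nonzero. From a deterministic time on, it satisfies (2) relative to the matrices with $\beta=1$. Thus (3) applies, and the argument of Lemma 1 proves (ii). ∎

### A.7 Proof of Theorem 4

Consider one step of a nonzero solution of the homogeneous recursion, and drop the index $k$. With the notation of Lemma 2, put

$$s=\frac\gamma b,\qquad Y=\gamma\mathbf r^\top\mathbf A\mathbf r,\qquad X=\|\mathbf S\mathbf r\|^2,\qquad\boldsymbol\xi=\gamma\mathbf W_k\mathbf r.$$

By (4), the values of the positive definite form $\|\mathbf S^{1/2}\mathbf z\|^2$ before and after the step are

$$V=\|\mathbf u\|^2+X,\qquad V^+=\|\mathbf u-\boldsymbol\xi\|^2+\beta^2X.$$

We have $\mathbf S^2=2\mathbf G-\mathbf G^2$ with $\mathbf G=\gamma\mathbf A/(1+\beta)$. Since $\gamma\mu\le1$,

$$X\ge\tfrac34Y,\qquad\delta(2-\gamma\mu)Y\le(1-\beta^2)X\le2\delta Y.\tag{12}$$

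The identity $\mathbb E\mathbf W_k^2=(\mathbf A-\mathbf A^2)/b$, the Cauchy–Schwarz inequality and the kurtosis bound give

$$s(1-\mu)Y\le\mathbb E_k\|\boldsymbol\xi\|^2\le sY,\qquad\mathbb E_k(\mathbf u^\top\boldsymbol\xi)^2\le s\kappa\mu\|\mathbf u\|^2Y.\tag{13}$$

**Stability.** By (12) and (13), $\mathbb E_kV^+\le V-(\delta(2-\gamma\mu)-s)Y$. Under the first condition of the theorem, $\sum_k\mathbb EY_k<\infty$. As in Section A.4, $\chi_2<0$.

**Explosion.** Since $\kappa\ge1$, condition (6) forces $\mu<1/17$ and $\delta<1/200$. Write $\boldsymbol\xi=s\sum_{j=1}^b\boldsymbol\zeta_j$, where the vectors $\boldsymbol\zeta_j=\mathbf x_j\mathbf x_j^\top\mathbf r-\mathbf A\mathbf r$ are independent and centered. Minkowski's inequality gives

$$\mathbb E_k\|\boldsymbol\zeta_1\|^4\le(\kappa^{1/4}+\sqrt\mu)^4(\mathbf r^\top\mathbf A\mathbf r)^2\le3\kappa(\mathbf r^\top\mathbf A\mathbf r)^2.$$

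Consequently,

$$\mathbb E_k\|\boldsymbol\xi\|^4\le s^4\Big[b\,\mathbb E_k\|\boldsymbol\zeta_1\|^4+3b(b-1)\big(\mathbb E_k\|\boldsymbol\zeta_1\|^2\big)^2\Big]\le3\kappa s^2Y^2.\tag{14}$$

Assume $\mathbf r\ne\mathbf 0$, since otherwise $V^+=V$. Put

$$X_0=\beta^2X\ge\tfrac23Y,\qquad V_0=\|\mathbf u\|^2+X_0,\qquad\Delta=\frac{V^+}{V_0}-1=\frac{\|\boldsymbol\xi\|^2-2\mathbf u^\top\boldsymbol\xi}{V_0}.$$

We claim that

$$\log(1+\Delta)\ge\Delta-2\Delta^2-\frac{18\|\boldsymbol\xi\|^4}{X_0V_0}.\tag{15}$$

The triangle inequality gives $\sqrt{V_0}\le\sqrt{V^+}+\|\boldsymbol\xi\|$. If $\|\boldsymbol\xi\|\le\sqrt{V_0}/2$, then $\Delta\ge-3/4$, and $\log(1+\Delta)\ge\Delta-2\Delta^2$ holds in that range. If $\|\boldsymbol\xi\|>\sqrt{V_0}/2$, we use $X_0\le\min\{V^+,V_0\}$ to get

$$\log\frac{V_0}{V^+}\le\frac{2\|\boldsymbol\xi\|}{\sqrt{X_0}}\le\frac{16\|\boldsymbol\xi\|^4}{X_0V_0},\qquad\Delta-2\Delta^2\le\frac18\le\frac{2\|\boldsymbol\xi\|^4}{X_0V_0}.$$

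This proves (15). Expanding $\Delta^2$ then gives

$$\log\frac{V^+}{V_0}\ge\Delta-\frac{16(\mathbf u^\top\boldsymbol\xi)^2}{V_0^2}-\frac{22\|\boldsymbol\xi\|^4}{X_0V_0}.$$

By (12), $\log(V/V_0)\le2\delta Y/V_0$. Taking expectations and using (13) and (14),

$$\mathbb E_k\log\frac{V^+}V\ge\frac Y{V_0}\Big[s(1-17\kappa\mu-99\kappa s)-2\delta\Big]\ge c\,\frac{\|\mathbf r^k\|^2}{\|\mathbf y^k\|^2}.$$

If $\mathbf r^k=\mathbf 0$, then $\mathbf r^{k+1}=-\beta\mathbf r^{k-1}\ne\mathbf 0$. By compactness, the sum of $\|\mathbf r^k\|^2/\|\mathbf y^k\|^2$ over two consecutive steps is bounded below by a positive constant. Hence $\mathbb E\log V$ grows linearly, uniformly over initial directions. SHB is therefore expanding, and Lemma 1 applies. ∎

### A.8 Proof of Theorem 5

Fix a repelling point $\mathbf w^*$. Near it, write $\mathbf w=\varphi(\mathbf a)+\mathbf N(\mathbf a)\mathbf r$, where $\varphi$ parameterizes $\mathcal M$ with $\varphi(\mathbf 0)=\mathbf w^*$, and $\mathbf N(\mathbf a)$ is a smooth orthonormal frame of the normal space. Describe the state $(\mathbf w^k,\mathbf w^{k-1})$ by

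$$\mathbf a=\mathbf a^k,\qquad\mathbf v=\mathbf a^k-\mathbf a^{k-1},\qquad\mathbf y=(\mathbf r^k,\mathbf r^{k-1}).$$

Every state $(\mathbf a,\mathbf 0,\mathbf 0)$ is fixed by SHB, and on $\mathcal M$ every batch Hessian annihilates the tangent space. One step therefore has the form

$$(\mathbf a,\mathbf v,\mathbf y)\mapsto\big(\mathbf a+\beta\mathbf v,\ \beta\mathbf v,\ \mathcal T_k(\mathbf a)\mathbf y\big)+\mathcal R_k(\mathbf a,\mathbf v,\mathbf y),\tag{16}$$

where $\|\mathcal R_k\|\le C(\|\mathbf v\|+\|\mathbf y\|)^2$ and $\|D\mathcal R_k\|\le C(\|\mathbf v\|+\|\mathbf y\|)$.

Take $N,\alpha,\theta_0,\eta$ from Lemma 1 for the matrices $\mathcal T_k=\mathcal T_k(\mathbf 0)$. The proof of (3) used only expansion and boundedness of $\mathcal T_k^{\pm1}$. Call $N$ consecutive steps a *round*. After decreasing $\eta$, a vector satisfying (2) changes in norm by at most a fixed factor $C_1$ within a round. Fix $\beta<\theta'<\theta<1$. For small $\varepsilon$, let

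$$\mathcal U=\{\|\mathbf a\|,\|\mathbf v\|,\|\mathbf y\|\le\varepsilon\}.$$

**Step 1: a run that stays in $\mathcal U$ converges exponentially.** In $\mathcal U$, (16) gives

$$\|\mathbf v^+\|\le\theta'\|\mathbf v\|+C\|\mathbf y\|^2,\qquad\|\mathbf y^+-\mathcal T_k\mathbf y\|\le C\varepsilon\|\mathbf y\|+C\|\mathbf v\|^2.\tag{17}$$

We claim that, from any state with $\|\mathbf y\|>\|\mathbf v\|$, the probability of staying in $\mathcal U$ forever is at most $1/2$.

Begin a *stage* at such a state, with level $\ell=\|\mathbf y\|$. The stage succeeds at the first end of a round with $\|\mathbf y\|\ge2\ell$. It fails if, before that, a round ends with $\|\mathbf y\|\le\ell^{3/2}$. We stop altogether if the run leaves $\mathcal U$.

For small $\varepsilon$, induction on the steps using (17) shows that, throughout the stage,

$$\|\mathbf v\|\le\ell,\qquad\ell^{3/2}/C_1\le\|\mathbf y\|\le2C_1\ell,$$

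and that (2) holds. By (3), the stage ends almost surely, and optional stopping bounds its failure probability by $\ell^{\alpha/2}$.

After a success, a new stage begins at a level at least twice as large. Levels cannot exceed $\varepsilon$, so staying in $\mathcal U$ forever requires a failure. The total failure probability is at most $\varepsilon^{\alpha/2}/(1-2^{-\alpha/2})\le1/2$. This proves the claim.

By Lévy's zero–one law, almost every run that eventually stays in $\mathcal U$ eventually satisfies $\|\mathbf y\|\le\|\mathbf v\|$. By (17), it then satisfies $\|\mathbf v^+\|\le\theta\|\mathbf v\|$. Thus, from some time on, the run is *trapped*: after $j$ further steps,

$$\|\mathbf a\|\le\varepsilon,\qquad\|\mathbf v\|,\|\mathbf y\|\le\varepsilon\theta^j,\qquad\text{for all }j\ge0.\tag{18}$$

**Step 2: two runs are not both trapped too often.** Couple two runs through the same batches, starting from distinct states that differ only in $\mathbf y$. Write their difference as $(\Delta\mathbf a,\Delta\mathbf v,\Delta\mathbf y)$, and put

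$$m=\Big\|\Delta\mathbf a+\frac\beta{1-\beta}\Delta\mathbf v\Big\|+\|\Delta\mathbf v\|.$$

The map $(\mathbf a,\mathbf v)\mapsto(\mathbf a+\beta\mathbf v,\beta\mathbf v)$ does not increase this norm. While both runs satisfy (18), the mean value theorem applied to (16) gives, at step $j$,

$$m^+\le m+C\varepsilon\theta^j(m+\|\Delta\mathbf y\|),\qquad\|\Delta\mathbf y^+-\mathcal T_k\Delta\mathbf y\|\le C\varepsilon(m+\|\Delta\mathbf y\|).$$

Suppose that a round starts at step $j$ with $m\le\|\Delta\mathbf y\|$. For small $\varepsilon$, induction shows that $\Delta\mathbf y$ satisfies (2) throughout the round. It also shows that $m$ increases by at most $C\varepsilon\theta^j$ times the initial value of $\|\Delta\mathbf y\|$.

Let $J=(m/\|\Delta\mathbf y\|)^\alpha$ be recorded at the ends of rounds, and set it to zero once either run violates (18). Since $\alpha\le1$, inequality (3) gives

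$$\mathbb E[J^+\mid\text{past}]\le J+(C\varepsilon\theta^j)^\alpha\qquad\text{as long as }J\le1.$$

Initially $J=0$. By optional stopping, $J$ ever exceeds 1 with probability at most $C\varepsilon^\alpha\le1/2$. If both runs are trapped and $J$ never exceeds 1, then (3) forces $\|\Delta\mathbf y\|\to\infty$ almost surely, which contradicts (18). So both runs are trapped with probability at most $1/2$.

**Step 3: trapping has probability zero.** Let $\mathcal P(\mathbf a,\mathbf v,\mathbf y)$ be the probability that the run from a given state is trapped. Fix $(\mathbf a,\mathbf v)$ and a ball in $\mathbf y$-space. Let $Z$ be the fraction of this ball whose runs are trapped when all use the same batches. Step 2 gives $\mathbb EZ^2\le1/2$. The average of $\mathcal P$ over the ball is therefore $\mathbb EZ\le2^{-1/2}$. By Lebesgue's differentiation theorem and Fubini's theorem, $\mathcal P\le2^{-1/2}$ outside a null set of states.

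Since $\beta>0$, each step of SHB is a diffeomorphism of $\mathbb R^{2d}$. There are countably many finite batch sequences, so almost every initial pair never reaches that null set.

For such a pair, consider the event that the run is trapped from a given time. On this event it is also trapped from every later time. The conditional probability of the event is thus at most $2^{-1/2}$ at all later times. By Lévy's zero–one law, the event has probability zero. With Step 1, the run almost surely does not stay in $\mathcal U$ from any time on.

Convergence to a point $\varphi(\mathbf a)$ with $\|\mathbf a\|<\varepsilon$ would force the run to stay in $\mathcal U$ eventually. Countably many such neighborhoods cover the repelling points of $\mathcal M$, which proves the theorem. ∎
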